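# Lower bounds for modified barrier methods that stay in the Newton area

Claude

*Autonomous unpublished manuscript*

Near the solution of a nondegenerate Quadratic Programming (QP) problem, the Modified Barrier Function (MBF) method has a "hot start": each primal minimizer lies in the Newton area of the next subproblem. Melman and Polyak reach this regime through a path-following phase with frozen Lagrange multipliers. We show that this phase cannot be replaced by a good choice of barrier parameters.

We consider exact minimization with a multiplier update at every step and one barrier parameter common to all constraints. The initial multipliers and the first parameter equal one; the later parameters are arbitrary. Of the Newton area we use only that each minimization starts in its domain and shrinks no shifted slack by a factor greater than four. Under this condition, $2^{\Omega(n)}$ updates are necessary on a nondegenerate, strictly convex QP with $n$ variables and polynomial input length.

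If, in addition, no update increases a multiplier by a factor greater than $K\ge2$, three variables suffice. We construct problems with condition number $C$ and $m=\mathcal O(\ln K\ln C)$ constraints on which the least number of updates needed to come within distance one of the solution is $C$, up to factors polynomial in $m$. The upper bound comes from an explicit parameter rule, valid for every strictly convex QP. With frozen multipliers, $\mathcal O(m\ln C)$ steps are enough on the same problems.

**Keywords:** Modified Barrier Function, "hot start", Newton area, condition number, lower complexity bound.

## 1. Introduction

The MBF method of Polyak [13] converges without driving its barrier parameter to zero. For nondegenerate QP, Melman and Polyak [11] showed that the region of quadratic convergence of Newton's method, the Newton area, then keeps its size, and that the primal iterates eventually remain in it after every multiplier update. They called this the "hot start". To reach it they freeze the multipliers and follow the shifted barrier trajectory. Their estimate for this phase is logarithmic in a condition number $C$.

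The natural improvement would be to have the "hot start" from the beginning. One would update the multipliers after every minimization and choose each barrier parameter so that the current point stays in the Newton area. Laude [10] has recently developed such step-size rules for Bregman proximal augmented Lagrangians, with rates based on metric subregularity. For the proximal method with a logarithmic kernel, De Marchi, Malitsky and Taylor [5] obtain a complexity close to that of interior point methods.

We will show that for the MBF method this plan can always be carried out when the QP is strictly convex, but that it takes exponentially many updates in the worst case. The lower bounds concern exact minimization from unit initial data, under the slack conditions of section 2. They hold for every sequence of barrier parameters, even a nonmonotone one chosen with knowledge of the solution.

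The main example has three variables and assumes a bound on the growth of a multiplier in one step. Its primal iterates pass along a convex polygon with fewer than $m$ edges, so the difficulty is not geometric. The multiplier of an edge decays until the iterates reach that edge, and it then has to be rebuilt. Meanwhile the multipliers of the later edges decay further, so the delay grows geometrically along the polygon. A second example, in growing dimension, needs no bound on multiplier growth.

The slow recovery of small weights is a known obstacle in learning in games. Cai et al. [4] use it against optimistic multiplicative weights with a constant step size, and Anagnostides et al. [2] obtain exponential lower bounds for related dynamics in potential games. Here the problem is strictly convex and the step sizes are free. Our second example borrows the folding constraints of Klee and Minty [9] and of Ben-Tal and Nemirovski [3]. The exponential examples for the central path use exponentially many constraints [6] or exponentially long coefficients [1], whereas ours have polynomial input length. We know of no earlier lower bound for the MBF method on QP that covers all parameter sequences.

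Sections 2 and 3 contain the definitions and two standard estimates. Section 4 gives upper bounds with frozen and with updated multipliers. The lower bounds are proved in section 5, and section 6 compares the two sides.

## 2. Statement of the problem and hot MBF steps

We consider the problem

$$x^*=\arg\min\{f_0(x)=\tfrac12x^TQx-a^Tx \mid x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n\mid r_i(x)\ge0,\ i=1,\dots,m\}, \tag{1}$$

where $r_i(x)=a_i^Tx-b_i$, $\|a_i\|=1$, $\Omega\neq\varnothing$ and $Q\succeq\tau I$ with $\tau>0$. Additive constants in $f_0$ are ignored. Let $A$ have columns $a_i$, let $L(x,u)=f_0(x)-\sum_i u_ir_i(x)$, and let $u^*$ be an optimal multiplier vector.

We call (1) *regular* if it satisfies the assumptions of [11]. That is, $\Omega$ is bounded with nonempty interior, the $r$ active constraints have independent normals and positive multipliers, and $r<n<m$. The definition of the condition number $C$ of a regular problem is recalled in appendix A.

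For $u>0$ and $\mu>0$ the MBF is

$$F(x,u,\mu)=f_0(x)-\mu\sum_{i=1}^m u_i\ln\bigl(1+r_i(x)/\mu\bigr).$$

Its domain is the set where all the *shifted slacks* $r_i(x)+\mu$ are positive. With $u^0=e=(1,\dots,1)$, step $s\ge1$ of the MBF method is

$$x^s=\arg\min_x F(x,u^{s-1},\mu_s),\qquad u_i^s=\frac{u_i^{s-1}}{1+r_i(x^s)/\mu_s}. \tag{2}$$

A *run* is a sequence (2) with $\mu_1=1$ and arbitrary positive $\mu_2,\mu_3,\dots$. Setting $x^0=\arg\min_xL(x,e)$, we have

$$\nabla f_0(x^s)=Au^s,\qquad s\ge0. \tag{3}$$

**DEFINITION 2.1**

Step $s\ge2$ is *warm* if

$$0<r_i(x^{s-1})+\mu_s\le4\,\bigl(r_i(x^s)+\mu_s\bigr),\qquad i=1,\dots,m. \tag{4}$$

It is *$K$-hot* if, in addition,

$$r_i(x^s)+\mu_s\ge\mu_s/K,\qquad i=1,\dots,m. \tag{5}$$

By (2), condition (5) means $u^s\le Ku^{s-1}$. It must hold if the Newton area contains a ball of radius $\mu_s/K$ about $x^s$. The next assertion shows that the usual criteria imply our conditions.

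**ASSERTION 2.1**

Let $x^{s-1}$ lie in the domain of $F(\cdot,u^{s-1},\mu_s)$.

(1) If the self-concordant function $F(\cdot,u^{s-1},\mu_s)/(\mu_s\min_iu_i^{s-1})$ has Newton decrement at most $1/4$ at $x^{s-1}$, then step $s$ is warm.

(2) If $x^{s-1}$ passes the test for the Newton area in [11, theorem 5.1], then step $s$ is warm.

(3) If $x^{s-1}$ and $x^s$ lie within $\mu_s/2$ of $x^*$, as points of the "hot start" set of [11] do, then step $s$ is $2$-hot.

*Proof*

In case (1), the distance from $x^{s-1}$ to the minimizer in the local norm at $x^{s-1}$ is at most $1/3$ [12, theorem 4.1.13]. This norm bounds the relative change of every shifted slack. In case (2), theorem 5.1 and definition 5.3 of [11] give $\|x^{s-1}-x^s\|\le\frac5{12}\min_i(r_i(x^{s-1})+\mu_s)$. In case (3), both shifted slacks lie between $r_i(x^*)+\mu_s/2$ and $r_i(x^*)+3\mu_s/2$. □

## 3. Basic estimates for the MBF method

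The following two lemmas express the known fact that (2) is an entropy-like proximal method for the dual problem [8, 14].

**LEMMA 3.1**

Let $g_i$ be affine functions, $B$ a positive definite matrix, and $\xi_0,\bar\xi$ two points. Put

$$\xi(v)=\xi_0+B^{-1}\sum_iv_i\nabla g_i,\qquad \Gamma(v)=\tfrac12\|\xi(v)-\bar\xi\|_B^2+\sum_iv_ig_i(\bar\xi).$$

Then $\Gamma(v)-\Gamma(v')\ge\sum_i(v_i-v_i')\,g_i(\xi(v'))$ for all $v,v'$.

*Proof*

The function $\Gamma$ is convex, and $\partial\Gamma/\partial v_i=g_i(\xi(v))$. □

With $0\ln0=0$, we define

$$G_s=\tfrac12\|x^s-x^*\|_Q^2+\sum_iu_i^sr_i(x^*),\qquad E_s=\sum_iu_i^sr_i(x^s)^2,$$

$$D(u)=\sum_i\Bigl(u_i^*\ln\frac{u_i^*}{u_i}-u_i^*+u_i\Bigr)\ge0,\qquad D=D(e).$$

Note that $\|x^s-x^*\|^2\le2G_s/\tau$, and that $D\le m$ when $\|u^*\|_\infty\le1$.

**LEMMA 3.2**

For any positive $\mu_1,\mu_2,\dots$ and all $s\ge1$,

$$G_{s-1}-G_s\ge\frac{E_s}{\mu_s},\qquad D(u^s)+G_s\sum_{l=1}^s\frac1{\mu_l}\le D. \tag{6}$$

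*Proof*

We have $u_i^{s-1}-u_i^s=u_i^sr_i(x^s)/\mu_s$. The first inequality is therefore lemma 3.1 with $B=Q$, $\xi_0=Q^{-1}a$, $\bar\xi=x^*$ and $g_i=r_i$.

From $\ln(1+t)\le t$, (3) and complementarity,

$$\mu_l\bigl(D(u^{l-1})-D(u^l)\bigr)\ge\sum_i(u_i^l-u_i^*)r_i(x^l)=\|x^l-x^*\|_Q^2+\sum_iu_i^lr_i(x^*)\ge G_l.$$

Divide by $\mu_l$, sum over $l\le s$, and use $G_l\ge G_s$. □

## 4. Two ways of staying in the Newton area

### 4.1. FROZEN MULTIPLIERS

Let $x(\mu)=\arg\min_xF(x,e,\mu)$ be the shifted barrier trajectory. For later comparison we need only a crude bound, of the kind found in [7, 11].

**THEOREM 4.1**

Let $\|u^*\|_\infty\le1$, $\alpha=1/(25m)$ and $\mu_s=(1-\alpha)^{s-1}$. Then, for $s\ge2$, the Newton decrement of $F(\cdot,e,\mu_s)/\mu_s$ at $x(\mu_{s-1})$ is at most $1/4$. The points $x(\mu_s)$ satisfy (4) and (5) with $K=4m$, and $\|x(\mu_s)-x^*\|^2\le2m\mu_s/\tau$.

*Proof*

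Fix $\mu$, and put $t_i=r_i(x(\mu))+\mu$ and $\hat u_i=\mu/t_i$. Lemma 3.2 with $s=1$ and $\mu_1=\mu$ gives the distance bound and $D(\hat u)\le m$. The $i$th term of $D(\hat u)$ is at least $\hat u_i/2-u_i^*$. Hence $\|\hat u\|_1\le4m$, which gives (5).

For $\mu'=(1-\alpha)\mu$, the shifted slacks at $x(\mu)$ are $t_i'=(1-\alpha\hat u_i)t_i>0$. The gradient of $F(\cdot,e,\mu')/\mu'$ at this point is

$$\sum_i\frac{\alpha(1-\hat u_i)}{1-\alpha}\,\frac{a_i}{t_i'},$$

and the Hessian dominates $\sum_ia_ia_i^T/t_i'^2$. So the decrement is at most $\alpha\|e-\hat u\|/(1-\alpha)\le5m\alpha/(1-\alpha)\le1/4$. Condition (4) follows as in assertion 2.1. □

### 4.2. UPDATED MULTIPLIERS

We now return to (2) and choose the parameters by the computable rule

$$\mu_{s+1}=\max\Bigl\{\frac{\mu_s}2,\ -4\min_ir_i(x^s),\ 8\Bigl(\frac{E_s}{\tau}\Bigr)^{1/3}\Bigr\},\qquad s\ge1. \tag{7}$$

**LEMMA 4.1**

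Under rule (7), every step $s+1\ge2$ is $2$-hot, and Newton's method with full steps, started at $x^s$, converges quadratically to $x^{s+1}$.

The proof is given in appendix A.

**THEOREM 4.2**

Let $0<\varepsilon\le1$ and $\rho_0=\sqrt{2G_0/\tau}$. The run defined by (7) satisfies $\|x^s-x^*\|\le\varepsilon$ for all

$$s\ge\frac{368\,D}{\tau\varepsilon}+2\log_2\frac{1+\rho_0}{\varepsilon}+2. \tag{8}$$

*Proof*

The numbers $\rho_s=\sqrt{2G_s/\tau}$ are nonincreasing, and $-r_i(x^s)\le\|x^s-x^*\|\le\rho_s$. By (6), $512E_s/\tau\le(\mu_s/2)(23\rho_{s-1})^2$. Therefore

$$\mu_{s+1}\le\max\{\mu_s/2,\ 23\rho_{s-1}\}. \tag{9}$$

In particular, $\mu_s\le\alpha_0=\max\{1,23\rho_0\}$ for all $s$. If $\alpha_0\le23\varepsilon$, there is nothing to prove.

Suppose that $\mu_s\le\alpha$ for all $s>T$, and let $k=\lfloor4232D/(\tau\alpha)\rfloor+1$. By (6), $\rho_{T+k}^2\le2D\alpha/(\tau k)\le(\alpha/46)^2$. By (9), $\mu_s\le\alpha/2$ for all $s>T+k+1$.

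Apply this to $\alpha=\alpha_0,\alpha_0/2,\dots$, ending with the value in $(23\varepsilon,46\varepsilon]$. There are at most $1+\log_2((1+\rho_0)/\varepsilon)$ such values, and their reciprocals sum to at most $2/(23\varepsilon)$. Adding the lengths $k+1$ gives (8). □

## 5. The lower bounds

### 5.1. A QP PROBLEM IN THREE VARIABLES

For integers $p,q\ge1$ put

$$M=100pq,\qquad h=M^{-3},\qquad \eta=2^{-p}M^{-13},\qquad \tau=2\eta/M.$$

**DEFINITION 5.1**

Problem $P(p,q)$ has variables $x=(w,y,z)$ and objective

$$f_0(x)=\tfrac12w^2+\tfrac\tau2\bigl(y^2+(z+1)^2\bigr).$$

Its $m=M+4$ constraints are $r_i=g_i/\nu_i\ge0$, where $\nu_i=\|\nabla g_i\|\in[1,2]$ and

$$g_j=z-2hjy+hj^2\quad(j=0,\dots,M),\qquad g_\pm=\pm w+\eta(y+1),\qquad g_c=\tau^{-2}-z.$$

The constraints give $y\ge-1$ and $0\le z\le\tau^{-2}$. Then $g_M\ge0$ bounds $y$, and $g_\pm\ge0$ bound $w$. The point $(0,0,1)$ is interior. The solution is $x^*=0$, where only $g_0=z$ is active, with multiplier $\tau$. So the problem is regular, and $\|u^*\|_\infty<1$. We show in appendix A that

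$$2^pM^{13}\le C\le2^pM^{18}. \tag{10}$$

The lines $g_j=0$ are tangent to the parabola $z=hy^2$, and

$$g_j-g_i=h\bigl((y-j)^2-(y-i)^2\bigr),\qquad 0\le i,j\le M. \tag{11}$$

Consider any run. By symmetry, $w^s=0$ and $u_+^s=u_-^s$. We introduce

$$v_i^s=\frac{u_i^s}{\tau\nu_i},\qquad V_s=\sum_{j=0}^Mv_j^s,\qquad \lambda_s=2\eta v_+^s.$$

Then (3) and (2) give

$$y^s=\lambda_s-2h\sum_jjv_j^s,\qquad z^s=V_s-v_c^s-1, \tag{12}$$

$$\lambda_{s-1}-\lambda_s=\lambda_s\,\frac{\eta(y^s+1)}{\nu_+\mu_s}. \tag{13}$$

In particular,

$$0\le\lambda_s-y^s\le2V_s/M^2. \tag{14}$$

Thus, in the $(y,z)$-plane, the method works on the projection of the moving point $(\lambda_s,-1)$ onto a polygon. The abscissa $\lambda_s$ must travel from about $M$ to $0$.

Since $\mu_1=1$, lemma 3.2 gives $\|x^s\|^2\le2m/\tau\le2M^2/\eta$ for $s\ge1$. Hence $r_c(x^s)\ge\tau^{-2}/2$ and $|r_+(x^1)|\le M^{-5}$. As $v_c^0=1/\tau$ and $\lambda_0=M/\sqrt{1+\eta^2}$, we obtain

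$$v_c^s\le2\tau\quad(s\ge1),\qquad |\lambda_1-M|\le\tfrac14. \tag{15}$$

### 5.2. BASIC LEMMAS FOR WARM STEPS

Let $\bar\mu=h^2/400$. We call step $s\ge2$ *fast* if $\mu_s<\bar\mu$, and *slow* otherwise. The first lemma shows that slow steps hardly move $\lambda_s$, and that fast steps pass only a few edges.

**LEMMA 5.1**

Let step $s\ge2$ be warm, and let $\lambda_{s-1}\le M+\frac12$.

(1) If the step is slow, then $|\lambda_s-\lambda_{s-1}|\le2^{-p}h/4$.

(2) If it is fast, then $0<\lambda_{s-1}-\lambda_s\le2$, $V_{s-1}\le2$, $V_s\le2$ and $z^s\le1/10$.

*Proof*

Write $\mu=\mu_s$. We first find $j\in\{0,\dots,M\}$ with $r_j(x^s)+\mu\le7\mu$. If $z^s\le\mu$, take $j=0$. Otherwise (4), applied to $r_0=z$, gives $z^{s-1}\le4z^s+3\mu\le7z^s$. By (12) and (15), $V_{s-1}\le7z^s+2\le7V_s$. So $v_j^{s-1}\le7v_j^s$ for some $j$, and by (2) this is the required inequality.

By (4), for this $j$ and for both $l=s-1$ and $l=s$,

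$$g_j(x^l)\le54\mu,\qquad g_i(x^l)\ge-2\mu\quad\text{for all }i. \tag{16}$$

Also $y^l\le M+\frac12$. This follows from (14), unless $l=s$ and $\lambda_s>\lambda_{s-1}$, in which case (13) gives $y^s<-1$. From (16) and (12) we now get

$$z^l\le54\mu+3/M,\qquad V_l\le54\mu+\tfrac32. \tag{17}$$

(1) By (14) and (17), $-\mu\le y^s+1\le M+\frac32$. The fraction in (13) is therefore at most $2M\eta/\bar\mu=800M^7\eta$ in absolute value. This gives $\lambda_s\le2M$, and then

$$|\lambda_s-\lambda_{s-1}|\le1600M^8\eta=1600M^{-2}\,2^{-p}h\le2^{-p}h/4.$$

(2) Here (17) gives $z^l\le1/10$ and $V_l\le2$. By (14), $y^l\in[-\frac12,M+\frac12]$, so $\lambda_s<\lambda_{s-1}$ by (13). Choose $i\in\{0,\dots,M\}$ with $|y^l-i|\le\frac12$. Then (11) and (16) give

$$(y^l-j)^2\le\tfrac14+56\bar\mu/h\le0.36.$$

Since $j$ is the same for both values of $l$, we have $|y^{s-1}-y^s|\le1.2$. With (14), $\lambda_{s-1}-\lambda_s\le2$. □

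For the rest of this subsection, let $N\le2^p$ and let steps $2,\dots,N$ be warm. By (15), lemma 5.1 and induction, $\lambda_s\le M+\frac12$ for $1\le s\le N$, and

$$\sum_{s\le N\text{ slow}}|\lambda_s-\lambda_{s-1}|\le h/4. \tag{18}$$

The next lemma shows that, from the first fast step on, the iterates remain close to the polygon.

**LEMMA 5.2**

Let $s\le N$, and suppose that one of the steps $2,\dots,s$ is fast. Then $V_s\le2$ and, with $j$ ranging over $0,\dots,M$:

(1) $r_j(x^s)\ge-h$ for all $j$;

(2) $r_j(x^s)\ge2h$ if $|j-\lambda_s|\ge3$;

(3) $\sum_{|j-\lambda_s|<3}v_j^s\ge\frac12$.

*Proof*

Let $t\le s$ be the last fast step, and let $\mu=\mu_t$. Put $\xi^l=(y^l,z^l)$ and $\bar\xi=\xi^t+(0,2\mu)$. In this proof $i$ ranges over $\{0,\dots,M,c\}$. By (16) and $z^t\le1/10$, all $g_i(\bar\xi)\ge0$. Define

$$\xi(v,\lambda)=(\lambda,-1)+\sum_iv_i\nabla g_i,\qquad \Gamma(v,\lambda)=\tfrac12\|\xi(v,\lambda)-\bar\xi\|^2+\sum_iv_ig_i(\bar\xi).$$

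By (12), $\xi(v^l,\lambda_l)=\xi^l$. By (2), $v_i^tg_i(\xi^t)=\nu_i\mu(v_i^{t-1}-v_i^t)\le2\mu v_i^{t-1}$. Therefore

$$\Gamma(v^t,\lambda_t)\le2\mu^2+2\mu(V_{t-1}+v_c^{t-1})+2\mu V_t\le12\mu,$$

and $\sqrt{2\Gamma(v^t,\lambda_t)}\le h/4$.

For every $l$ we have $(v_i^{l-1}-v_i^l)g_i(\xi^l)\ge0$. So lemma 3.1 gives $\Gamma(v^l,\lambda_l)\le\Gamma(v^{l-1},\lambda_l)$. For fixed $v\ge0$, the function $\sqrt{2\Gamma(v,\lambda)}$ is $1$-Lipschitz in $\lambda$. Steps $t+1,\dots,s$ are slow, so (18) yields $\sqrt{2\Gamma(v^s,\lambda_s)}\le h/2$. Thus

$$\|\xi^s-\bar\xi\|\le h/2,\qquad \sum_jv_j^sg_j(\bar\xi)\le h^2/8. \tag{19}$$

In particular, $|g_j(\xi^s)-g_j(\bar\xi)|\le h$. So $g_j(\xi^s)\ge-h$, which proves (1). Also $z^s\le\frac12$, so $V_s\le2$. By (14), $|y^s-\lambda_s|\le0.01$ and $y^s\in[-\frac12,M+\frac12]$.

Let $|j-\lambda_s|\ge3$. Comparing $j$ in (11) with the index nearest to $y^s$, we get

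$$g_j(\xi^s)\ge-h+h\bigl(2.99^2-\tfrac14\bigr)\ge7h.$$

This proves (2). For these $j$ we also have $g_j(\bar\xi)\ge6h$, so by (19) their weights $v_j^s$ sum to at most $h/48$. Since $V_s\ge z^s+1\ge1-h$, part (3) follows. □

### 5.3. DECAY AND RECOVERY OF THE MULTIPLIERS AND MAIN RESULT

**THEOREM 5.1**

Let $1\le N\le2^p$. If steps $2,\dots,N$ of a run on $P(p,q)$ are $2^q$-hot, then $\|x^N-x^*\|>1$.

*Proof*

Suppose that $\|x^N\|\le1$. Then $V_N\le3$ by (12), and $\lambda_N\le2$ by (14). Put $J=7pq$, and for $l=1,\dots,J$ define

$$\Lambda_l=M-6l,\qquad T_l=\min\{s\ge1\mid\lambda_s\le\Lambda_l\},\qquad W_l(s)=\sum_{0\le j\le\Lambda_l+3}v_j^s.$$

Since $\Lambda_J\ge58$, we have $T_J\le N$. No step $s\ge2$ lowers $\lambda_s$ by more than $2$. Hence $2\le T_1<\dots<T_J$ and

$$\Lambda_l<\lambda_{T_l-1}\le\Lambda_l+2. \tag{20}$$

In particular, $\lambda_{T_1-1}\le M-4$. By (15) and (18), a fast step has occurred by time $T_1-1$. So lemma 5.2 applies for $T_1-1\le s\le N$, and its part (3) gives

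$$W_l(T_l)\ge\tfrac12. \tag{21}$$

For $2\le l\le J$, let $S_l=\{T_{l-1},\dots,T_l-1\}$ and

$$d_l=-\log_2\bigl(2W_l(T_{l-1}-1)\bigr),\qquad \omega_l=\sum_{s\in S_l}\log_2\Bigl(1+\frac{2h}{\mu_s}\Bigr).$$

Here $d_l$ is the number of doublings that $W_l$ needs in order to reach (21). We establish three inequalities.

*Decay.* Let $l<J$ and $s\in S_l$. Then $\lambda_s>\Lambda_l=\Lambda_{l+1}+6$, so lemma 5.2(2) applies to every index in $W_{l+1}$. Step $s$ therefore divides $W_{l+1}$ by at least $1+2h/\mu_s$. Since $W_{l+1}\le W_l$,

$$d_{l+1}\ge d_l+\omega_l. \tag{22}$$

*Recovery.* A step $s\in S_l$ multiplies each $v_j$ by at most $(1+2h/\mu_s)^q$. Indeed, if $h/\mu_s\le\frac12$, lemma 5.2(1) bounds the factor by $(1-h/\mu_s)^{-1}\le1+2h/\mu_s$. If $h/\mu_s>\frac12$, condition (5) bounds it by $2^q\le(1+2h/\mu_s)^q$. Step $T_l$ contributes a factor of at most $2^q$. So (21) gives

$$d_l\le q(\omega_l+1). \tag{23}$$

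*Progress.* By (20), the steps in $S_l$ together lower $\lambda_s$ by more than $4$. By (18), one of them is fast, so

$$\omega_l\ge1. \tag{24}$$

Since $V_{T_1-1}\le2$, we have $d_2\ge-2$. Then (22) and (24) give $d_{2q+4}\ge2q$. From (22) and (23),

$$d_{l+1}-q\ge(1+1/q)(d_l-q).$$

As $J-(2q+4)\ge pq$, it follows that

$$d_J-q\ge q(1+1/q)^{pq}\ge q2^p.$$

On the other hand, each step multiplies $W_J$ by at most $2^q$, so (21) gives $d_J\le qN\le q2^p$. This is a contradiction. □

### 5.4. WARM STEPS WITHOUT A BOUND ON MULTIPLIER GROWTH

Condition (5) can be dropped if the dimension is allowed to grow. For $p\ge4$, we now put

$$m=2p+3,\qquad \eta=\frac{4^{-p}}{64p},\qquad \pi_j=2^{-p}8^{-j},\qquad \kappa=\frac{\eta\pi_p^2}{256m}.$$

**DEFINITION 5.2**

Problem $P'(p)$ has variables $(w,z_0,\dots,z_p)$. Its constraints, normalized as before, are

$$g_j^\pm=z_j\pm(z_{j-1}-2^{-j})\quad(j=1,\dots,p),\qquad g_\pm=\pm w+\eta(z_0+1),\qquad g_c=\kappa^{-2}-z_p.$$

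Its objective is

$$f_0=\tfrac12w^2+2\eta\Bigl(\tfrac12z_0^2+\frac\kappa2\sum_{j=1}^p(z_j-2^{-j})^2+\pi_1g_1^++\sum_{j=2}^p\pi_jg_j^-\Bigr).$$

The solution is $w=z_0=0$, $z_j=2^{-j}$ for $j\ge1$. The active constraints are $g_1^+,g_2^-,\dots,g_p^-$. Their normals are independent, and their multipliers are $2\sqrt2\,\eta\pi_j\in(0,1)$. The feasible set is bounded, and $w=0$, $z_j=j$ is an interior point. So $P'(p)$ is regular. Before normalization, its coefficients are rationals with $\mathcal O(p)$ bits.

**THEOREM 5.2**

Let $1\le N\le2^{p-4}$. If steps $2,\dots,N$ of a run on $P'(p)$ are warm, then $\|x^N-x^*\|>\frac12$.

*Proof*

Again $w^s=0$ and $u_+^s=u_-^s$. Put $v_i=u_i/(2\eta\nu_i)$, $\lambda=2\eta v_+$, $X_j=v_j^++v_j^-$ and $Y_j=v_j^+-v_j^-$. At the solution, $|Y_j^*|=\pi_j$. Omitting the step index, we can write (3) as

$$z_0=\lambda+Y_1-Y_1^*,\qquad \kappa(z_j-2^{-j})=X_j-\pi_j+\begin{cases}Y_{j+1}-Y_{j+1}^*,&1\le j<p,\\-v_c,&j=p.\end{cases}$$

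Let $s\ge1$. Lemma 3.2 gives $G_s\le m$, so $\kappa|z_j^s-2^{-j}|\le\sqrt{m\kappa/\eta}=\pi_p/16$ for $j\ge1$. Hence $r_c(x^s)\ge\kappa^{-2}/2$ and $v_c^s\le\kappa^2/\eta\le\pi_p/16$. Using $|Y_j-Y_j^*|\le X_j+\pi_j$ and downward induction on $j$, we obtain

$$|X_j^s-\pi_j|\le\pi_j/2,\qquad |z_0^s-\lambda_s|\le\tfrac52\pi_1\le2^{-p-1}. \tag{25}$$

Relation (13) holds with $z_0^s$ in place of $y^s$. So $\lambda_s$ decreases from $\lambda_0=(1+\eta^2)^{-1/2}$, and

$$\lambda_{s-1}-\lambda_s\le3\eta/\mu_s. \tag{26}$$

Now let step $s\ge2$ be warm. Write $\mu=\mu_s$ and $\Delta_j=|z_j^s-z_j^{s-1}|$. By (25), $X_j^{s-1}\le3X_j^s$. So one of the two constraints $g_j^\pm$ has shifted slack at most $3\mu$ at $x^s$. By (4), this same constraint satisfies $|g|\le11\sqrt2\,\mu\le16\mu$ at both $x^{s-1}$ and $x^s$. Therefore

$$\Delta_{j-1}\le\Delta_j+32\mu. \tag{27}$$

At both points we also have $z_j=\frac12(g_j^++g_j^-)\ge-2\mu$ and $z_j\le|z_{j-1}-2^{-j}|+16\mu$. Hence

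$$\operatorname{dist}(z_j,[0,2^{-j}])\le\operatorname{dist}(z_{j-1},[0,2^{1-j}])+16\mu.$$

By (25), $\operatorname{dist}(z_0,[0,1])\le2^{-p-1}$. It follows that $\Delta_p\le2\cdot2^{-p}+32p\mu$. With (27) and (25),

$$\lambda_{s-1}-\lambda_s\le3\cdot2^{-p}+64p\mu_s. \tag{28}$$

Use (28) when $\mu_s\le2^{-p}/(64p)$, and (26) otherwise; the second case includes $s=1$. Every step then lowers $\lambda_s$ by at most $4\cdot2^{-p}$. Consequently, $z_0^N\ge\lambda_0-\frac14-2^{-p-1}>\frac12$. □

## 6. Complexity estimation

Let $N^*$ be the least number of steps in which a run on $P(p,q)$, with all steps after the first $2^q$-hot, comes within distance one of $x^*$. The "hot start" set of [11], where $\mu=1/(2C\sqrt n)$, lies within this distance.

For this problem $D/\tau\le2^pM^{15}$. Also $G_0\le m^2/\tau+m/\tau^2$, so $\log_2(1+\rho_0)=\mathcal O(M)$. Theorems 4.2 and 5.1, together with (10), give

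$$\frac{C}{m^{18}}\le2^p<N^*=\mathcal O(2^pM^{15})=\mathcal O(m^2C). \tag{29}$$

Here $m=100pq+4=\mathcal O(\ln K\ln C)$, with $K=2^q$. We draw four conclusions.

(1) For $K=2$, the value that holds at the "hot start", more than $2^{(m-4)/100}$ updates are necessary in dimension three.

(2) If $q$ is bounded by a polynomial in $p$, then $N^*=C^{1+o(1)}$ as $p\to\infty$. This allows $K$ to be any fixed power of $C$. On these problems rule (7) is optimal, and the term $D/(\tau\varepsilon)$ in (8) is attained at $\varepsilon=1$, up to factors polylogarithmic in $C$.

(3) By theorem 4.1, frozen multipliers reach the same accuracy from the same point $x^1$ in $\mathcal O(m\ln C)$ steps. For $p=q\ge18$ we have $4m\le2^q$, so these steps satisfy the very conditions (4) and (5) imposed on the run. Updating the multipliers raises the count from $\mathcal O(p^3)$ to more than $2^p$.

(4) On $P'(p)$, where $n=p+2$, warm runs converging to $x^*$ exist by section 4.2. Every warm run needs more than $2^{n-6}$ steps to reach accuracy $\frac12$. The smallest eigenvalue of $Q$ is $2^{-\mathcal O(n)}$, so frozen multipliers need $\mathcal O(n^2)$ steps.

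## 7. Concluding remarks

The geometric decay of the passive multipliers is part of what makes the MBF method converge linearly with a fixed barrier parameter. Theorem 5.1 shows the price of this decay far from the solution, where a passive constraint may be needed later. Within conditions (4) and (5), no choice of barrier parameters avoids that price. In this sense the two-phase structure of the Newton MBF method of [11] is necessary: without the first phase, the dependence on $C$ is at least almost linear.

The lower bounds concern the exact iteration (2) with one barrier parameter. They do not cover separate shifts for the constraints, modified or inexact updates, or methods that leave the Newton area and return by line searches. We also leave open whether condition (4) alone forces an exponential number of steps in fixed dimension.

## Appendix A

### A.1. THE CONDITION NUMBER OF $P(p,q)$

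Let $A_r$ and $A_{m-r}$ contain the active and the passive normals, and let $U_r^*$ be the diagonal matrix of active multipliers. For passive $i$ put $\sigma_i=r_i(x^*)$, and let $\sigma=\min\sigma_i$. Following [11, section 3], $C=\max\{\sigma^{-1},c_0\}$, where we take $c_0=\sup_{k\ge k_0}\|\Phi_k^{-1}R_k\|_\infty$ and

$$\Phi_k=\begin{pmatrix}Q&-A_r\\-U_r^*A_r^T&-k^{-1}I\end{pmatrix},\qquad R_k=\begin{pmatrix}0&-A_{m-r}\operatorname{diag}(\sigma_i+k^{-1})^{-1}\\-I&0\end{pmatrix}.$$

Our estimate holds for every $k_0>0$.

For $P(p,q)$ we have $Q=\operatorname{diag}(1,\tau,\tau)$, $A_r=(0,0,1)^T$ and $U_r^*=\tau$. For $b\in\mathbb R^4$,

$$\Phi_k^{-1}b=\Bigl(b_1,\ \frac{b_2}\tau,\ \frac{b_3-kb_4}{\tau(1+k)},\ -\frac{k(b_3+b_4)}{1+k}\Bigr).$$

Each component is at most $|b_1|+(|b_2|+|b_3|+|b_4|)/\tau$ in absolute value. The columns of $R_k$ are bounded entrywise, in absolute value, by the following vectors:

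- $(0,0,0,1)$ for the first column;
- $(\eta^{-1},1,0,0)$ for $g_+$ and for $g_-$;
- $(0,2/j,1/(hj^2),0)$ for $g_j$, $1\le j\le M$;
- $(0,0,\tau^2,0)$ for $g_c$.

Summing over the columns gives

$$c_0\le\frac2\eta+\frac{4+2M+2M^3}{\tau}\le\frac{3M^3}{\tau}=\tfrac32\,2^pM^{17}.$$

Since $\sigma=\eta/\sqrt{1+\eta^2}$, we also have $\eta^{-1}\le\sigma^{-1}\le2\eta^{-1}$. This proves (10).

### A.2. PROOF OF LEMMA 4.1

Write $x=x^s$, $\hat x=x^{s+1}$, $u=u^s$, $\mu=\mu_{s+1}$ and $F=F(\cdot,u,\mu)$. By (7), $r_i(x)\ge-\mu/4$. We have $F\ge L(\cdot,u)$, and $x$ minimizes $L(\cdot,u)$ by (3). Since $t-\ln(1+t)\le t^2$ for $t\ge-\frac14$,

$$F(x)-F(\hat x)\le F(x)-L(x,u)\le E_s/\mu\le\tau\mu^2/512. \tag{30}$$

Strong convexity gives $\|x-\hat x\|\le\mu/16$. So $\hat t_i=r_i(\hat x)+\mu\ge\mu/2$, and $r_i(x)+\mu\le\frac98\hat t_i$. The step is therefore $2$-hot.

Let $\hat H=\nabla^2F(\hat x)$ and $\delta(\xi)=2\|\xi-\hat x\|_{\hat H}/(\mu\sqrt\tau)$. On the segment from $\hat x$ to $x$ we have $\nabla^2F\succeq(8/9)^2\hat H$. So (30) gives $\|x-\hat x\|_{\hat H}^2\le\tau\mu^2/128$, and $\delta(x)\le\frac14$.

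Now take any $\xi$ with $\delta=\delta(\xi)\le\frac14$, and put $t_i=r_i(\xi)+\mu$. Since $\hat H\succeq\tau I$, we have $|t_i-\hat t_i|\le\delta\mu/2\le\delta\hat t_i$. Let

$$H=\nabla^2F(\xi)=Q+\mu\sum_i\frac{u_ia_ia_i^T}{t_i^2},\qquad \bar H=Q+\mu\sum_i\frac{u_ia_ia_i^T}{t_i\hat t_i}.$$

Then $\nabla F(\xi)=\bar H(\xi-\hat x)$ and $-\delta H\preceq H-\bar H\preceq\delta H$. The Newton iterate $\xi^+$ satisfies $\xi^+-\hat x=H^{-1}(H-\bar H)(\xi-\hat x)$, so $\|\xi^+-\hat x\|_H\le\delta\|\xi-\hat x\|_H$.

Finally, $(1+\delta)^{-2}\hat H\preceq H\preceq(1-\delta)^{-2}\hat H$. Hence

$$\delta(\xi^+)\le\frac{1+\delta}{1-\delta}\,\delta^2\le2\delta^2.$$

All Newton iterates from $x$ therefore stay in the domain and converge quadratically. □
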